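# Recovering the Maximum Margin Solution by Dual Random Projection: Tight Bounds for Each Number of Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dual random projection solves a classification problem in a random low-dimensional subspace and uses the dual solution to recover the optimal classifier in the original space. For low rank data, iterating the recovery step reduces the error geometrically. We determine what can be achieved when low rank is replaced by the usual assumption for random projection, a margin $\gamma$. For $n$ examples in the unit ball, we show that recovering the maximum margin solution to relative error $\varepsilon$ in $T$ rounds takes

$$
\Theta\Big(\gamma^{-2}\,\varepsilon^{-2-\frac{2}{2^T-1}}\log n\Big)
$$

projections. The constants are universal, and the bound holds for every $T\le\log_2\log_2(1/\varepsilon)$ once $n$ and the dimension are polynomially large. Iterative dual random projection attains it with one Gaussian matrix. The lower bound holds for every randomized algorithm, even if it chooses its projections adaptively and forms $\sqrt n$ combinations of the examples in each round. In particular, one round requires $\gamma^{-2}\varepsilon^{-4}\log n$ projections up to a constant, and $\log_2\log_2(1/\varepsilon)\pm O(1)$ rounds are necessary and sufficient to reach the Johnson–Lindenstrauss dimension $O(\gamma^{-2}\varepsilon^{-2}\log n)$.

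**Keywords:** Random projection, Dual solution, Margin, Lower bound, Adaptivity

## 1. Introduction

Random projection is usually justified in classification by a margin. If $n$ examples in the unit ball are separable with margin $\gamma$, a projection to $O(\gamma^{-2}\log n)$ dimensions keeps them separable (Arriaga and Vempala, 1999; Balcan et al., 2006). Zhang et al. (2013) asked for more, namely to *recover* the classifier that would have been learned in the original space. Their method, dual random projection, combines the original examples using the dual solution of the projected problem. If the data matrix has rank $r$, then $m$ projections and $T$ rounds of recovery give relative error $(Cr\log r/m)^{T/2}$. They also treat smooth losses on data that are close to low rank.

In this work, we ask how much of this guarantee survives under a margin alone. Recovery remains possible, but geometric convergence does not. The best error that any algorithm can achieve in $T$ rounds is of order

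$$
\Big(\frac{\log n}{\gamma^2 m}\Big)^{\frac12(1-2^{-T})},
$$

in the range of parameters given in Section 4. The exponent of $1/m$ runs through $1/4,\ 3/8,\ 7/16,\dots$, whereas for low rank data it runs through $1/2,\ 1,\ 3/2,\dots$.

The result has two parts. First, we show that the iteration of Zhang et al. attains this error without any assumption on the spectrum of the data. Second, and this is the main contribution, we prove a matching lower bound. It allows the projections to depend on everything seen so far, and it allows each round to read a large batch of examples exactly. The hard instance hides $T$ groups of support vectors among many irrelevant examples, in such a way that a group can be located only after the previous one has been read. The bounds agree up to a universal constant, including the factor $\log n$. To our knowledge, no matching lower bound was known for this problem, even for $T=1$.

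Section 2 defines the problem and discusses earlier work. Section 3 describes the algorithm. Section 4 states the results, Section 5 proves them, and Section 6 concludes. Supporting proofs are in the Appendix.

## 2. The Problem

We absorb each label into its example and write $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$. Throughout, $\|x_i\|\le1$, where $\|\cdot\|$ is the Euclidean norm. The data have margin at least $\gamma$ if the solution of

$$
w_*=\arg\min\{\|w\| : x_i^\top w\ge1,\ i=1,\dots,n\} \tag{1}
$$

exists and satisfies $\|w_*\|\le1/\gamma$. We also consider the regularized problem studied by Zhang et al.,

$$
\min_{w\in\mathbb R^d}\ \frac\lambda2\|w\|^2+\sum_{i=1}^n\ell(x_i^\top w), \tag{2}
$$

where $\ell$ is convex. Both problems have a dual of the form

$$
\min_{a\in\mathbb R^n}\ \frac12\|Xa\|^2+h(a), \tag{3}
$$

with $h$ closed and convex. Let $a_*$ solve (3), and let $p_*=Xa_*$.

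For (2), we take $h(a)=\lambda^{-1}\sum_i\ell_*(-\lambda a_i)$, where $\ell_*$ is the convex conjugate of $\ell$. Then $p_*$ is the primal solution. For (1), we take $h$ to be the indicator of the probability simplex. Then $p_*$ is the point of $\operatorname{conv}\{x_i\}$ closest to the origin.

**Proposition 1.** *In problem (1), the margin equals $\|p_*\|$, and $w_*=p_*/\|p_*\|^2$. For every $p\in\operatorname{conv}\{x_i\}$,*

$$
\frac{\big\|p/\|p\|^2-w_*\big\|}{\|w_*\|}\le\frac{\|p-p_*\|}{\|p_*\|}.
$$

Dual random projection uses the data in two ways. It projects all examples onto a direction, and it maps a dual vector back to the original space. We count these operations separately.

**Definition 2.** An *$(m,T,b)$-algorithm* is a randomized algorithm that accesses $X$ only through the following operations, chosen adaptively and in any order.

- At most $m$ *projections*: it chooses $v\in\mathbb R^d$ and receives $X^\top v$.
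- At most $T$ *rounds* of width $b$: it chooses $A\in\mathbb R^{n\times b}$ and receives $XA$.

It then outputs an arbitrary vector $\tilde w\in\mathbb R^d$. Its computation and memory are unrestricted.

The algorithms of Zhang et al. have $b=1$. Larger $b$ covers working set methods, which read a batch of examples in each round, and data-dependent sketches, which project onto the columns of $XA$. The question is: *for a given $T$, how large must $m$ be to ensure $\|\tilde w-w_*\|\le\varepsilon\|w_*\|$?*

**Relationship to Sketching.** Iterative dual random projection is the iterative Hessian sketch of Pilanci and Wainwright (2016) applied to the dual (Wang et al., 2016). It converges geometrically when $m$ exceeds a rank, an effective dimension, or the squared Gaussian width of a tangent cone. A margin bounds none of these. Yang et al. (2015) replace low rank by dual sparsity and a restricted eigenvalue condition. Projected support vector machines are analyzed by Paul et al. (2013), Pilanci and Wainwright (2015), and Ding et al. (2020). The case $T=1$ of our upper bound is a routine consequence of norm preservation on a convex hull, and we do not claim it as new.

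The lower bounds in this literature concern particular estimators (Kacham and Woodruff, 2022; Lacotte and Pilanci, 2020), or statistical estimation from one sketch (Pilanci and Wainwright, 2016; Lacotte and Pilanci, 2020).

**Relationship to Matrix-Vector Complexity.** If products with $X$ and $X^\top$ are counted together, the complexity of maximizing the margin to additive accuracy $\epsilon$ is $\tilde\Theta(\epsilon^{-2/3})$. The upper bound is due to Karmarkar et al. (2026a), and Karmarkar et al. (2026b) attain it with sketching. The lower bound is due to Kornowski and Shamir (2024) for deterministic algorithms. Wu and Fang (2026) prove a randomized lower bound for the associated matrix game. These bounds do not apply here, because one wide round may already contain more products than they require.

Our proof borrows three general ideas: chain constructions (Nemirovski and Yudin, 1983), Gaussian conditioning under adaptive queries (Braverman et al., 2020), and truncated likelihood ratios (Simchowitz et al., 2018; see also Kacham and Woodruff, 2023). Exponents involving $2^{-T}$ arise from a similar recursion in batched bandits (Perchet et al., 2016; Gao et al., 2019).

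## 3. Algorithm

The algorithm expands the quadratic in (3) around the current iterate. It keeps the linear term exactly and computes the second-order term from the projected data.

> **Algorithm 1** Iterative dual random projection, in dual form
>
> 1. Draw $R\in\mathbb R^{d\times m}$ with independent $\mathcal N(0,1)$ entries, and compute $\widehat X=R^\top X/\sqrt m$.
> 2. Set $a_0=0$ and $p_0=0$.
> 3. For $t=1,\dots,T$, compute
> $$a_t\in\arg\min_a\ a^\top X^\top p_{t-1}+\tfrac12\|\widehat X(a-a_{t-1})\|^2+h(a),\qquad p_t=Xa_t. \tag{4}$$
> 4. Output $\tilde w=p_T/\|p_T\|^2$ for problem (1), or $\tilde w=p_T$ for problem (2).

This is an $(m+T-1,T,1)$-algorithm. For problem (2), step (4) is the dual of the $m$-dimensional problem

$$
\min_{z\in\mathbb R^m}\ \frac\lambda2\|z+\widehat Xa_{t-1}\|^2+\sum_{i=1}^n\ell\big(\widehat x_i^\top z+x_i^\top p_{t-1}\big).
$$

To see this, write $\ell$ in conjugate form and minimize over $z$, which gives $z=\widehat X(a-a_{t-1})$. Algorithm 1 is therefore Algorithm 2 of Zhang et al. (2013), and only its analysis is new. For problem (1), set $\lambda=1$ and replace the sum of losses by $\max_i\{-\widehat x_i^\top z-x_i^\top p_{t-1}\}$.

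## 4. Main Results

We first bound the error of Algorithm 1, and then show that the bound cannot be improved. The letters $c$ and $C$ denote positive universal constants. We write

$$
\kappa=\frac1{2^T-1}.
$$

### 4.1 Upper Bound

**Theorem 3.** *Let $h$ be a proper closed convex function whose domain lies in $\{a:\|a\|_1\le B\}$. Let $\sigma=CB\sqrt{\log(2n/\delta)/m}$. With probability at least $1-\delta$, for all $T\ge1$,*

$$
\|p_T-p_*\|\le\sigma^{1-2^{-T}}\max\{\sigma,\|p_*\|\}^{2^{-T}}.
$$

For problem (2) with an $L$-Lipschitz loss, the theorem applies with $B=nL/\lambda$. The loss need not be differentiable, and $X$ may have full rank. For problem (1), we have $B=1$ and $\|p_*\|\ge\gamma$. Since $(1+\kappa)(1-2^{-T})=1$, Proposition 1 gives the following.

**Corollary 4.** *Suppose the margin is at least $\gamma$, and let $0<\varepsilon\le1$. With probability at least $1-\delta$, Algorithm 1 satisfies $\|\tilde w-w_*\|\le\varepsilon\|w_*\|$, provided*

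$$
m\ge C\gamma^{-2}\varepsilon^{-2-2\kappa}\log(2n/\delta).
$$

### 4.2 Lower Bound

**Theorem 5.** *Let $0<\gamma\le1/16$, $0<\varepsilon\le10^{-4}$ and $1\le T\le\log_2\log_2(1/\varepsilon)$. Assume*

$$
\min\{d,\ n/b\}\ge\Big(\frac{\log 2n}{\gamma\varepsilon}\Big)^{C}.
$$

*There is a distribution over sets of $n$ examples in the unit ball of $\mathbb R^d$, all with margin at least $\gamma$, on which every $(m,T,b)$-algorithm has*

$$
\|\tilde w-w_*\|>\varepsilon\|w_*\|
$$

*with probability at least $0.9$, provided*

$$
m\le c\,\gamma^{-2}\varepsilon^{-2-2\kappa}\log(n/b).
$$

Some condition on $d$ and $n/b$ is necessary, since $d$ projections or one round of width $n$ reveal $X$. The exponent $C$ in our proof is large, and we have not tried to optimize it.

Let $m_T$ be the least $m$ for which some $(m,T,b)$-algorithm has relative error at most $\varepsilon$, with probability at least $1/2$, on every data set with margin at least $\gamma$.

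**Corollary 6.** *Under the conditions of Theorem 5, for every $1\le b\le\sqrt n$,*

$$
m_T=\Theta\big(\gamma^{-2}\varepsilon^{-2-2\kappa}\log n\big)
$$

*with universal constants. Moreover, with $T_0=\log_2\log_2(1/\varepsilon)$,*

$$
m_{\lceil T_0\rceil}\le C\gamma^{-2}\varepsilon^{-2}\log n,
\qquad
m_T\ge c\,2^{2^{k+1}}\gamma^{-2}\varepsilon^{-2}\log n\quad\text{for } k\ge0,\ 1\le T\le T_0-k.
$$

The first statement combines Corollary 4 and Theorem 5. The second follows by substituting the value of $T$ into $\varepsilon^{-2\kappa}$.

The exponent of $1/\varepsilon$ in $m_T$ is thus $4,\ 8/3,\ 16/7,\ 32/15,\dots$. For fixed $T$, one extra round saves a polynomial factor in the number of projections. In contrast, widening every round from one vector to $\sqrt n$ vectors saves at most a constant factor, and so does choosing the projections adaptively.

The lower bound also applies to problem (2), including the differentiable setting of Zhang et al.

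**Proposition 7.** *Suppose the margin is at least $\gamma$, and let $w_\lambda$ solve (2). For the hinge loss with $\lambda\le\gamma^2$, we have $w_\lambda=w_*$. For the smooth loss $\ell(z)=\frac12\max\{0,1-z\}^2$, we have $\|w_\lambda-w_*\|\le(\sqrt\lambda/\gamma)\|w_*\|$.*

For the smooth loss with $\lambda\le\gamma^2\varepsilon^2/16$, recovering $w_\lambda$ to relative error $\varepsilon/2$ therefore recovers $w_*$ to relative error $\varepsilon$, and Theorem 5 applies. Hence the geometric rate of Zhang et al. cannot be extended from low rank to large margin by any algorithm in this model.

## 5. Analysis

### 5.1 Proof of Theorem 3

We use the matrix deviation inequality.

**Theorem 8** (Liaw et al., 2017). *Let $\mathcal K$ be a subset of the unit ball of $\mathbb R^d$ that contains the origin, and let $g\sim\mathcal N(0,I_d)$. For $u\ge0$, with probability at least $1-2e^{-u^2}$,*

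$$
\sup_{x\in\mathcal K}\Big|\|R^\top x\|-\sqrt m\,\|x\|\Big|\le C\Big(\mathbb E\sup_{x\in\mathcal K}g^\top x+u\Big).
$$

Take $\mathcal K=\operatorname{conv}\{\pm x_i\}$, for which the expectation is at most $\sqrt{2\log 2n}$. With a suitable constant in $\sigma$, with probability at least $1-\delta$,

$$
\big|\|\widehat Xv\|-\|Xv\|\big|\le\sigma/8\quad\text{whenever }\|v\|_1\le2B.
$$

Let $G=X^\top X$, $\widehat G=\widehat X^\top\widehat X$ and $E=G-\widehat G$. For such $v$, we have $|v^\top Ev|\le\frac\sigma4\|Xv\|+\frac{\sigma^2}{64}$. Applying this to $(u+v)/2$ and $(u-v)/2$ gives

$$
|u^\top Ev|\le\frac\sigma4\big(\|Xu\|+\|Xv\|\big)+\frac{\sigma^2}{32}
\quad\text{whenever }\|u\|_1,\|v\|_1\le2B. \tag{5}
$$

Now let $u=a_t-a_{t-1}$, $v=a_t-a_*$ and $\Delta_t=\|p_t-p_*\|$. The optimality conditions of (4) and (3) are

$$
-(Ga_{t-1}+\widehat Gu)\in\partial h(a_t),\qquad -Ga_*\in\partial h(a_*).
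$$

Since $\partial h$ is monotone and $a_{t-1}-a_*=v-u$, we get $v^\top\big(G(v-u)+\widehat Gu\big)\le0$. That is, $\Delta_t^2\le u^\top Ev$. By (5) and $\|Xu\|\le\Delta_t+\Delta_{t-1}$,

$$
\Delta_t^2\le\frac\sigma2\Delta_t+\frac\sigma4\Delta_{t-1}+\frac{\sigma^2}{32}.
$$

Using $\sigma\Delta_t/2\le\Delta_t^2/2+\sigma^2/8$, we obtain

$$
\Delta_t^2\le\frac\sigma2\Delta_{t-1}+\frac5{16}\sigma^2\le\sigma\max\{\sigma,\Delta_{t-1}\}. \tag{6}
$$

Thus $D_t=\max\{\sigma,\Delta_t\}$ satisfies $D_t\le\sqrt{\sigma D_{t-1}}$. The theorem follows by induction from $\Delta_0=\|p_*\|$. ∎

### 5.2 The Hard Instance

The instance has $T$ levels of support vectors. Those at level $j$ are Gaussian vectors shifted by about $\eta\approx\sqrt{\log n/m}$ in a direction determined by level $j-1$. Projections cannot locate such a shift until that direction has been brought into the original space, and this takes a round.

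If level $j$ carries a component of relative size $\beta_j$ in the solution, it uses about $\gamma\beta_j^2/(\eta\beta_{j-1})$ of the unit dual mass. We can therefore afford $\beta_j^2\approx(\eta/\gamma)\beta_{j-1}$, which is the recursion (6).

**Parameters.** Let

$$
\Lambda=\frac{\log 2n}{\gamma\varepsilon},\qquad M=\frac nb,
$$

and take $C=2100$ in the assumption of Theorem 5. Note that $\Lambda\ge10^5\log 2n$. By padding the examples with zeros, we may assume $d=\lceil\Lambda^{20}\rceil$. For $j=1,\dots,T$, define

$$
\theta=\Big(\frac{10\varepsilon}{2^T}\Big)^{\kappa},\qquad
\tau_j=2\theta^{2^{T-j}},\qquad
\beta_0=1,\qquad \beta_j=\tau_1\cdots\tau_j.
$$

We have $\theta\le5\varepsilon^\kappa$. We also have $\theta\le1/2$, which is equivalent to $10\varepsilon\le2^{T+1-2^T}$. For $T\ge3$ this follows from $\varepsilon\le2^{-2^T}$, and for $T\le2$ from $\varepsilon\le1/20$.

Hence $\tau_T\le1$, and $\tau_j\le1/2$ for $j<T$. Since $\tau_{j-1}=\tau_j^2/2$, we have $\beta_{j-1}\tau_{j-1}=\beta_j\tau_j/2$. Therefore

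$$
\beta_T=10\varepsilon,\qquad
\sum_{j=1}^T\beta_j\le1,\qquad
\sum_{j=1}^T\beta_j\tau_j\le2\beta_T\tau_T\le200\,\varepsilon^{1+\kappa}. \tag{7}
$$

Next, set

$$
\eta=3200\,\gamma\varepsilon^{1+\kappa}\le\frac1{50},\qquad
r_j=\Big\lceil\frac{\tau_j^2}{\eta^2}\Big\rceil,\qquad
\eta_j=\frac{\tau_j}{\sqrt{r_j}}\le\eta,\qquad
\bar m=\Big\lfloor\frac{\log M}{900\eta^2}\Big\rfloor,
$$

and let $r=\sum_jr_j$. Since $\eta\ge3200\gamma\varepsilon^2$,

$$
T\le r\le\Lambda^5,\qquad 2\log M\le\bar m\le\Lambda^4,\qquad \max\{r,d\}\le M^{1/100}. \tag{8}
$$

For small enough $c$, the condition on $m$ in Theorem 5 implies $m+1\le\bar m$.

**Construction.** Index the examples by $0,\dots,n-1$, and let $e_0,\dots,e_{n-1}$ be the standard basis. Partition $\{1,\dots,n-1\}$ into $r$ fixed *cells*, each of size at least $N=n/(2r)$. Assign $r_j$ cells to level $j$, and call their union $I_j$.

In each cell, mark one index uniformly and independently. Let $S_j\subset I_j$ be the set of marked indices at level $j$. Independently, let $Z=(z_0,\dots,z_{n-1})\in\mathbb R^{d\times n}$ be standard Gaussian. Define

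$$
s_0=e_0,\qquad s_j=\frac1{\sqrt{r_j}}\sum_{i\in S_j}e_i,\qquad \xi_j=Zs_j.
$$

The vectors $s_0,\dots,s_T$ are orthonormal. Let $U$ have columns

$$
u_i=\begin{cases}z_i-\eta_j\,\xi_{j-1},& i\in S_j,\ 1\le j\le T,\\ z_i,&\text{otherwise.}\end{cases} \tag{9}
$$

The examples are

$$
x_0=\frac{2\gamma u_0}{\sqrt d},\qquad x_i=\frac{2\gamma u_0+u_i/2}{\sqrt d}\quad(i\ge1).
$$

### 5.3 The Optimal Solution of the Hard Instance

Let $\nu=\Lambda^{-9}$. Let $\mathcal G$ be the event that every entry of $Z^\top Z/d-I$ is at most $\nu$ in absolute value. The standard chi-square tail bound gives $\Pr(\mathcal G)\ge1-4n^2e^{-d\nu^2/8}\ge0.99$. On $\mathcal G$,

$$
\Big|\frac1d(Za)^\top(Za')-a^\top a'\Big|\le\nu\|a\|_1\|a'\|_1\quad\text{for all }a,a'. \tag{10}
$$

**Lemma 9.** *On $\mathcal G$, the examples lie in the unit ball and have margin at least $\gamma$. Moreover, $\bar\xi=\xi_T/\sqrt d$ satisfies $\|\bar\xi\|\le2$ and $w_*^\top\bar\xi\ge4\varepsilon\|w_*\|$.*

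**Proof.** Write $u_i=Z\phi_i$, where $\phi_i=e_i-\eta_js_{j-1}$ for $i\in S_j$, and $\phi_i=e_i$ otherwise. Then $x_i=Z\psi_i/\sqrt d$, where

$$
\psi_0=2\gamma e_0,\qquad \psi_i=\psi_0+\phi_i/2\quad(i\ge1).
$$

We have $\|\psi_i\|\le3/4$. We also have $\|\psi_i\|_1\le2$, because $\eta_j\|s_{j-1}\|_1\le1/2+\eta$. By (10), $\|x_i\|\le1$.

We first find the closest point to the origin in $\operatorname{conv}\{\psi_i\}$. Let

$$
q=\sum_{j=0}^T\beta_js_j,\qquad \rho_j=\frac1{\beta_j}\sum_{k=j}^T\beta_k^2.
$$

The bounds on the $\tau_j$ give $\beta_j\le\rho_j\le2\beta_j$. In particular, $\rho_0=\|q\|^2\in[1,2]$.

For $i\in S_j$, we have $\phi_i^\top q=(\beta_j-\tau_j\beta_{j-1})/\sqrt{r_j}=0$. For unmarked $i\ge1$, also $\phi_i^\top q=0$. So $\bar\psi=2\gamma q/\rho_0$ satisfies

$$
\psi_i^\top\bar\psi=\|\bar\psi\|^2=4\gamma^2/\rho_0\in[2\gamma^2,4\gamma^2]\quad\text{for all }i. \tag{11}
$$

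Next, we use the identities

$$
r_j^{-1/2}\sum_{i\in S_j}\phi_i=s_j-\tau_js_{j-1},\qquad
\rho_j-\tau_{j+1}\rho_{j+1}=\beta_j\ \ (j<T),\qquad \rho_T=\beta_T.
$$

They give $q=\rho_0s_0+\sum_{j\ge1}\rho_j(s_j-\tau_js_{j-1})$, and hence

$$
\bar\psi=\psi_0+\sum_{j=1}^T\sum_{i\in S_j}\frac{4\gamma\rho_j}{\rho_0\sqrt{r_j}}(\psi_i-\psi_0).
$$

The coefficients are nonnegative. By (7) and $\sqrt{r_j}\le\tau_j/\eta+1$, their sum is at most

$$
8\gamma\sum_{j=1}^T\beta_j\Big(\frac{\tau_j}\eta+1\Big)\le\frac12+8\gamma\le1.
$$

Thus $\bar\psi\in\operatorname{conv}\{\psi_i\}$. In particular, $\|\bar\psi\|_1\le2$ and $\bar p=Z\bar\psi/\sqrt d\in\operatorname{conv}\{x_i\}$.

We now pass to the examples. By (10) and (11), $x_i^\top\bar p\ge\|\bar p\|^2-8\nu$ for every $i$. Since $p_*^\top(\bar p-p_*)\ge0$,

$$
\|\bar p-p_*\|^2\le\bar p^\top(\bar p-p_*)\le8\nu.
$$

By (8), each of $4\nu/\gamma^2$, $\sqrt{8\nu}/(\gamma\varepsilon)$ and $\nu r/(\gamma\varepsilon)$ is less than $0.01$. Hence (10) and (11) give $\gamma\le\|p_*\|\le2.1\gamma$, which proves the margin bound. They also give $\|\bar\xi\|^2\le1+\nu r\le4$. Finally,

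$$
p_*^\top\bar\xi\ \ge\ \frac{2\gamma\beta_T}{\rho_0}-2\nu\sqrt r-2\sqrt{8\nu}\ \ge\ 9\gamma\varepsilon.
$$

As $w_*$ is a positive multiple of $p_*$, we conclude that $w_*^\top\bar\xi/\|w_*\|\ge9\varepsilon/2.1\ge4\varepsilon$. ∎

### 5.4 Proof of Theorem 5

It remains to show that the output is nearly orthogonal to $\xi_T$. We use two lemmas about a deterministic algorithm that applies projections and rounds to a matrix with $d$ rows.

At the end of a run, let $P$ be the orthogonal projector onto the span of its projection vectors. Let $Q$ be the orthogonal projector onto the span of the columns submitted in its rounds. The *transcript* is the sequence of queries and answers.

The first lemma says that a shifted column cannot be found while the projections are nearly orthogonal to the shift.

**Lemma 10.** *Fix $\mu\in\mathbb R^d$, a set $J$ of at least $N$ column indices, and $\zeta\in(0,1]$ with $\alpha=\zeta\|\mu\|^2\le1$. Suppose the algorithm uses at most $T$ rounds of width $b$, and that $\|P\mu\|^2\le K$ on every run. Assume*

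$$
\pi=\sqrt{\frac{e^{K+1}bT}{\zeta N}}\le1.
$$

*Let $Z$ be standard Gaussian, and let $k$ be an independent uniform element of $J$. Then:*

*(a) On input $Z+\mu e_k^\top$, we have $\Pr(\|Qe_k\|^2>\zeta)\le\pi$.*

*(b) The total variation distance between the transcripts on inputs $Z$ and $Z+\mu e_k^\top$ is at most $\sqrt{2\alpha+3\pi}$.*

The second lemma says that the projections cannot align with a combination of columns that the rounds have missed.

**Lemma 11.** *Let $Z$ be standard Gaussian, let $s$ be a fixed unit vector, and let $\zeta'\ge0$. If the algorithm uses at most $\bar m$ projections, then on input $Z$,*

$$
\Pr\big(\|Qs\|^2\le\zeta'\ \text{ and }\ \|PZs\|^2>9\bar m\big)\le e^{-\bar m/2}+d\zeta'.
$$

Both lemmas remain valid when a fixed matrix is added to the input, since the algorithm can subtract its contribution from every answer.

Now fix an $(m,T,b)$-algorithm. By conditioning on its random seed, we may assume it is deterministic. Since $X=UH$ for a fixed matrix $H$, each query to $X$ is answered by one query of the same kind and width to $U$. We therefore view it as an algorithm that queries $U$.

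Append dummy rounds so that there are exactly $T$. Then append a final projection onto the output $\tilde w$. This makes at most $\bar m$ projections in total.

For $0\le j<T$, let $P_j$ project onto the span of the projection vectors used before round $j+1$. Let $P_T$ project onto the span of all of them. Let $\mathcal M_j$ be the model in which the shifts in (9) are applied only at levels $1,\dots,j$. Thus $U=Z$ under $\mathcal M_0$, and $\mathcal M_T$ is the hard instance. Define

$$
F_j=\Pr\nolimits_{\mathcal M_j}\big(\|P_j\xi_j\|^2>9\bar m\big).
$$

**Lemma 12.** $F_T\le0.01$.

**Proof.** Apply Lemma 11 with $s=e_0$ and $\zeta'=0$ to the algorithm stopped before round 1. This gives $F_0\le e^{-\bar m/2}$.

Set $\zeta=M^{-1/2}$ and $K=9\bar m\eta^2\le(\log M)/100$. By (8), the quantity $\pi$ of Lemma 10 satisfies

$$
\pi^2\le2e\,M^{3/100+1/2-1},\qquad\text{so}\qquad\pi\le3M^{-0.23}.
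$$

Fix $j\ge1$. Let $\mathcal F$ consist of the vectors $z_i$ for $i\notin I_j$, together with the sets $S_1,\dots,S_{j-1}$. It has the same law under $\mathcal M_{j-1}$ and $\mathcal M_j$, and it is independent of $Z_{I_j}$ and $S_j$. In both models it determines all columns of $U$ outside $I_j$, in the same way. It also determines

$$
\mu=-\eta_j\xi_{j-1}.
$$

Condition on $\mathcal F$. The algorithm becomes a deterministic algorithm $\mathcal A$ that queries only the submatrix $U_{I_j}$. Its projection vectors are unchanged, and its round queries are restricted to the rows in $I_j$. Below, $Q$ refers to these restricted queries. The input of $\mathcal A$ is

$$
Z_{I_j}\ \text{ under }\mathcal M_{j-1},\qquad Z_{I_j}+\sum_{k\in S_j}\mu e_k^\top\ \text{ under }\mathcal M_j.
$$

Except with probability $e^{-d/2}$, we have $\|\xi_{j-1}\|^2\le4d$. Assume this holds. Then $\alpha=\zeta\|\mu\|^2\le d\zeta\le M^{-0.49}$, and so $\sqrt{2\alpha+3\pi}\le4M^{-0.11}$.

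Let $\mathcal B$ run $\mathcal A$ through the end of round $j$, but abort just before any projection that would make $\|P\xi_{j-1}\|^2>9\bar m$. On every run, $\mathcal B$ satisfies $\|P\mu\|^2\le K$. It aborts exactly when $\mathcal A$ has $\|P_{j-1}\xi_{j-1}\|^2>9\bar m$. We bound three bad events under $\mathcal M_j$.

*(i) $\mathcal B$ aborts.* Pass from $\mathcal M_{j-1}$ to $\mathcal M_j$ by adding the $r_j$ shifts one cell at a time. At each step, condition on the marks of the cells already shifted, and apply Lemma 10(b). This gives

$$
\Pr\nolimits_{\mathcal M_j}(\text{abort}\mid\mathcal F)\le\Pr\nolimits_{\mathcal M_{j-1}}(\text{abort}\mid\mathcal F)+4r_jM^{-0.11}.
$$

*(ii) Some $k\in S_j$ has $\|Qe_k\|^2>\zeta$ at the end of $\mathcal B$.* For each cell, condition on the other marks of level $j$, and apply Lemma 10(a). By a union bound, this event has probability at most $r_j\pi$.

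*(iii) Neither (i) nor (ii) occurs, but $\|P_j\xi_j\|^2>9\bar m$.* In this case, after round $j$ the projector $Q$ of $\mathcal A$ satisfies

$$
\|Qs_j\|\le r_j^{-1/2}\sum_{k\in S_j}\|Qe_k\|\le\sqrt{r_j\zeta}.
$$

Condition also on $S_j$. The input is then $Z_{I_j}$ plus a fixed matrix, and $\xi_j=Z_{I_j}s_j$. Apply Lemma 11 to $\mathcal A$, stopped just before round $j+1$, or run to the end if $j=T$. The probability of (iii) is at most $e^{-\bar m/2}+dr_j\zeta$.

Averaging over $\mathcal F$, we obtain

$$
F_j\le F_{j-1}+e^{-d/2}+e^{-\bar m/2}+r_j\big(4M^{-0.11}+\pi+d\zeta\big).
$$

Both exponential terms are at most $1/M$. Summing over $j$ and using (8) gives $F_T\le12M^{-1/10}\le0.01$. ∎

We now finish the proof of Theorem 5. Suppose that $\mathcal G$ holds and that $\|P_T\xi_T\|^2\le9\bar m$. Since $\tilde w$ lies in the range of $P_T$,

$$
|\tilde w^\top\bar\xi|\le3\sqrt{\bar m/d}\,\|\tilde w\|\le3\Lambda^{-8}\|\tilde w\|\le\frac\varepsilon2\|\tilde w\|.
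$$

If $\|\tilde w-w_*\|\le\varepsilon\|w_*\|$, then $\|\tilde w\|\le2\|w_*\|$, and

$$
w_*^\top\bar\xi\le\|w_*-\tilde w\|\,\|\bar\xi\|+|\tilde w^\top\bar\xi|\le3\varepsilon\|w_*\|.
$$

This contradicts Lemma 9. So the probability that $\mathcal G$ holds and the algorithm succeeds is at most $F_T$.

Take the hard distribution to be $\mathcal M_T$ conditioned on $\mathcal G$. By Lemma 9, every data set in it is admissible. By Lemma 12, the success probability is at most $0.01/0.99<0.1$. ∎

## 6. Conclusion

We have determined, up to a universal constant, how many projections are needed to recover the maximum margin solution in $T\le\log_2\log_2(1/\varepsilon)$ rounds. Iterative dual random projection is optimal throughout this range, even against algorithms with adaptive projections and very wide rounds. Its convergence under a margin follows the recursion (6), and no algorithm in the model can make it geometric. Theorem 5 does not address the trade-off for larger $T$, or data sets with only moderately many examples.

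## References

R. I. Arriaga and S. Vempala. An algorithmic theory of learning: Robust concepts and random projection. *FOCS*, 1999.

M.-F. Balcan, A. Blum, and S. Vempala. Kernels as features: On kernels, margins, and low-dimensional mappings. *Machine Learning*, 65, 2006.

M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth. The gradient complexity of linear regression. *COLT*, 2020.

H. Ding, R. Qin, and J. Huang. The effectiveness of Johnson–Lindenstrauss transform for high dimensional optimization with adversarial outliers, and the recovery. arXiv:2002.11923, 2020.

Z. Gao, Y. Han, Z. Ren, and Z. Zhou. Batched multi-armed bandits problem. *NeurIPS*, 2019.

P. Kacham and D. P. Woodruff. Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653, 2022.

P. Kacham and D. P. Woodruff. Lower bounds on adaptive sensing for matrix recovery. arXiv:2311.17281, 2023.

I. Karmarkar, L. O'Carroll, and A. Sidford. Solving matrix games with near-optimal matvec complexity. arXiv:2601.02347, 2026a.

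I. Karmarkar, L. O'Carroll, and A. Sidford. Fast, parallel, query-efficient binary classification. arXiv:2607.04062, 2026b.

G. Kornowski and O. Shamir. The oracle complexity of simplex-based matrix games. arXiv:2412.06990, 2024.

J. Lacotte and M. Pilanci. Adaptive and oblivious randomized subspace methods for high-dimensional optimization: Sharp analysis and lower bounds. arXiv:2012.07054, 2020.

C. Liaw, A. Mehrabian, Y. Plan, and R. Vershynin. A simple tool for bounding the deviation of random matrices on geometric sets. In *Geometric Aspects of Functional Analysis*, Springer, 2017.

A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

S. Paul, C. Boutsidis, M. Magdon-Ismail, and P. Drineas. Random projections for support vector machines. *AISTATS*, 2013.

V. Perchet, P. Rigollet, S. Chassang, and E. Snowberg. Batched bandit problems. *Annals of Statistics*, 44, 2016.

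M. Pilanci and M. J. Wainwright. Randomized sketches of convex programs with sharp guarantees. *IEEE Transactions on Information Theory*, 61, 2015.

M. Pilanci and M. J. Wainwright. Iterative Hessian sketch: Fast and accurate solution approximation for constrained least-squares. *JMLR*, 17, 2016.

M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. *STOC*, 2018.

J. Wang, J. D. Lee, M. Mahdavi, M. Kolar, and N. Srebro. Sketching meets random projection in the dual: A provable recovery algorithm for big and high-dimensional data. arXiv:1610.03045, 2016.

W. Wu and C. Fang. Randomized matvec lower bounds for simplex-based matrix games. arXiv:2610.02095, 2026.

T. Yang, L. Zhang, R. Jin, and S. Zhu. Theory of dual-sparse regularized randomized reduction. *ICML*, 2015.

L. Zhang, M. Mahdavi, R. Jin, T. Yang, and S. Zhu. Recovering the optimal solution by dual random projection. *COLT*, 2013. arXiv:1211.3046.

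## Appendix A. Proof of Proposition 1 and Proposition 7

**Proposition 1.** Since $p_*$ is the closest point of the convex hull to the origin, $x_i^\top p_*\ge\|p_*\|^2$ for all $i$. So $p_*/\|p_*\|^2$ is feasible for (1). Every feasible $w$ has $p_*^\top w\ge1$, and hence $\|w\|\ge1/\|p_*\|$. This identifies $w_*$ and the margin. The inequality follows from $\|p\|\ge\|p_*\|$ and the identity

$$
\Big\|\frac p{\|p\|^2}-\frac{p_*}{\|p_*\|^2}\Big\|=\frac{\|p-p_*\|}{\|p\|\,\|p_*\|}.\qquad∎
$$

**Proposition 7.** Let $a_*$ be a dual solution for (1), and set $a=a_*/\|p_*\|^2$. Then $a\ge0$, $w_*=Xa$, and $\|a\|_1=\|w_*\|^2\le\gamma^{-2}$. Also, $x_i^\top w_*=1$ whenever $a_i>0$.

For the hinge loss with $\lambda\le\gamma^2$, we have $\lambda a_i\in[0,1]$. Thus $-\lambda a_i\in\partial\ell(x_i^\top w_*)$ for every $i$, and $w_*$ satisfies the optimality condition of (2).

For the smooth loss, use $\ell(z)\ge\lambda a_i(1-z)-\lambda^2a_i^2/2$. It shows that the objective of (2) at any $w$ is at least

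$$
\frac\lambda2\|w-w_*\|^2+\frac\lambda2\|w_*\|^2-\frac{\lambda^2}2\|a\|^2.
$$

The objective at $w_*$ equals $\frac\lambda2\|w_*\|^2$. Therefore

$$
\|w_\lambda-w_*\|\le\sqrt\lambda\,\|a\|_1\le(\sqrt\lambda/\gamma)\|w_*\|.\qquad∎
$$

## Appendix B. Proof of Lemma 10

We equip matrices with the Frobenius inner product. On input $Y$, the answers reveal exactly $\Pi Y$, where

$$
\Pi Y=Y-(I-P)Y(I-Q)
$$

is the orthogonal projection onto the span of the measured linear functionals.

Orthonormalize these functionals in the order in which they are requested. Each is determined by the earlier answers. On input $Z+\Delta$, the answer to a new functional $\Phi$ is conditionally $\mathcal N(\langle\Phi,\Delta\rangle,1)$. Hence the likelihood ratio of the transcript on input $Z+\Delta$ to that on input $Z$ is

$$
L_\Delta=\exp\Big(\langle\Pi\Delta,Y\rangle-\tfrac12\|\Pi\Delta\|_F^2\Big).
$$

This also holds for algorithms that stop at a time determined by the transcript.

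Write $\mathbb E_0$ and $\Pr_0$ for input $Z$. We have $\mathbb E_0L_\Delta=1$ and $L_\Delta L_{\Delta'}=L_{\Delta+\Delta'}\exp\langle\Pi\Delta,\Pi\Delta'\rangle$. So for every $t$,

$$
\mathbb E_0\big[L_\Delta L_{\Delta'}\,\mathbf 1\{\langle\Pi\Delta,\Pi\Delta'\rangle\le t\}\big]\le e^t. \tag{12}
$$

Let $\Delta_k=\mu e_k^\top$. For $k\ne l$, the formula for $\Pi$ gives

$$
\begin{aligned}
\|\Pi\Delta_k\|_F^2&=\|P\mu\|^2+\|(I-P)\mu\|^2\|Qe_k\|^2,\\
\langle\Pi\Delta_k,\Pi\Delta_l\rangle&=\|(I-P)\mu\|^2\,(Qe_k)^\top(Qe_l).
\end{aligned} \tag{13}
$$

Let $H_k$ be the event that $\|Qe_k\|^2>\zeta$ at the end of the run. Since $\operatorname{tr}Q\le bT$, at most $bT/\zeta$ of these events occur on any run.

**(a)** Fix $k\in J$. Stop the algorithm just before a round that would make $\|Qe_k\|^2>\zeta$. The stopped transcript determines whether $H_k$ occurs, because it determines the next query.

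For the stopped algorithm, (13) gives $\|\Pi\Delta_k\|_F^2\le K+1$ on every run. By (12), its likelihood ratio has second moment at most $e^{K+1}$. By the Cauchy–Schwarz inequality, the probability of $H_k$ on input $Z+\Delta_k$ is at most $\sqrt{e^{K+1}\Pr_0(H_k)}$. Averaging over $k\in J$ and using Jensen's inequality bounds the probability in (a) by

$$
\sqrt{\frac{e^{K+1}}{|J|}\sum_{k\in J}\Pr\nolimits_0(H_k)}\le\pi.
$$

**(b)** For the full transcript, define

$$
W=\frac1{|J|}\sum_{k\in J}L_{\Delta_k}\mathbf 1\{H_k^c\}.
$$

This is at most the likelihood ratio of the mixture over $k$. By (a), $\mathbb E_0W\ge1-\pi$.

On $H_k^c$, we have $\|\Pi\Delta_k\|_F^2\le K+1$. On $H_k^c\cap H_l^c$ with $k\ne l$, (13) gives $\langle\Pi\Delta_k,\Pi\Delta_l\rangle\le\alpha$. By (12),

$$
\mathbb E_0W^2\le\frac{e^{K+1}}N+e^\alpha\le\pi+1+2\alpha.
$$

The total variation distance is therefore at most

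$$
\mathbb E_0\max\{0,1-W\}\le\sqrt{\mathbb E_0(1-W)^2}\le\sqrt{2\alpha+3\pi}.\qquad∎
$$

## Appendix C. Proof of Lemma 11

Stop the algorithm just before any round that would make $\|Qs\|^2>\zeta'$. This does not change the runs in the event to be bounded. So we may assume that $\|Qs\|^2\le\zeta'$ always.

Orthonormalize the projection vectors in order to obtain $v_1,\dots,v_{\bar m}$, with $v_k=0$ if there is no $k$-th vector. Likewise, orthonormalize the columns submitted in the rounds to obtain $a_1,a_2,\dots$, and reveal their answers one at a time. Let $P^{(i)}$ be the value of $P$ when $a_i$ is submitted. Let $Q^{(k)}$ be the value of $Q$ when $v_k$ is submitted. Define

$$
g_i=(I-P^{(i)})Za_i,\qquad \omega_k=v_k^\top Z(I-Q^{(k)})s.
$$

Each of these consists of functionals orthogonal to all those measured earlier, and each is known once its query is answered. So, conditionally on the past, $g_i\sim\mathcal N(0,I-P^{(i)})$, and $\omega_k$ is a centered Gaussian with variance at most $1$.

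If $a_i$ is submitted before $v_k$, then $v_k$ is orthogonal to the range of $P^{(i)}$, and so $v_k^\top Za_i=v_k^\top g_i$. It follows that

$$
v_k^\top Zs=\omega_k+v_k^\top f_k,\qquad f_k=\sum_{i:\ a_i\text{ before }v_k}(a_i^\top s)\,g_i.
$$

If there is no $k$-th projection, the sum is taken over all $i$.

The coefficient of $g_i$ in $f_k$ is determined before $g_i$ is revealed. The terms of $f_k$ are therefore martingale differences, and

$$
\mathbb E\|f_k\|^2\le d\;\mathbb E\sum_i(a_i^\top s)^2\le d\zeta'.
$$

By Markov's inequality, $\sum_k(v_k^\top f_k)^2\le\bar m$ except with probability $d\zeta'$.

Also, $\mathbb E\exp\big(\frac14\sum_k\omega_k^2\big)\le2^{\bar m/2}$. Hence $\sum_k\omega_k^2\le4\bar m$ except with probability $2^{\bar m/2}e^{-\bar m}\le e^{-\bar m/2}$.

When both bounds hold,

$$
\|PZs\|=\Big(\sum_k(v_k^\top Zs)^2\Big)^{1/2}\le2\sqrt{\bar m}+\sqrt{\bar m}=3\sqrt{\bar m}.\qquad∎
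$$
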